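# A Short Proof of Parametric Stability for Well-separated Spherical Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Zhang and Meilă that two well-separated spherical Gaussian mixtures which are close in total variation have close parameters. The hypotheses and constants are unchanged. A minimal counterexample argument matches the components, and one scalar inequality bounds their means and variances. For three or more components, the original argument for the mixture proportions loses a factor in a union bound. We avoid this loss and obtain a bound slightly stronger than the stated one.

## 1 Introduction

Suppose that two spherical Gaussian mixtures both fit an unknown distribution to within $\epsilon$ in total variation. Must they have the same number of components? How far apart can their parameters be?

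Zhang and Meilă [1] answered both questions with computable constants, for separated components whose proportions are bounded below. Their proof differentiates Gaussian integrals over moving domains, matches components by a removal procedure with several cases, iterates a two-variable refinement, and ends with a computation in four-point geometry.

We show that none of this machinery is needed. The matching and the bounds on means and variances follow from triangle inequalities and a few test sets. The bound on proportions takes one further estimate, on the tail of the *difference* of two weighted Gaussians. This estimate also closes a gap in [1], described in Section 4.

Section 2 states the theorem and sketches the proof. Section 3 gives an example, and Section 4 discusses earlier work. The full proof is in Appendix A, with two calculus lemmas in Appendix B. No result of [1] is assumed.

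## 2 Problem Formulation and Main Results

### 2.1 Problem Setup

**Model class.** A mixture $P=\sum_{i=1}^K\pi_iP_i$ with $P_i=N_d(\mu_i,\sigma_i^2I_d)$ belongs to $\mathcal M(K,\pi_{\min},\pi_{\max},c)$ if

- **A1** $K\ge2$;
- **A2** $\pi_{\min}\le\pi_i\le\pi_{\max}$ for all $i$;
- **A3** $\|\mu_i-\mu_j\|>c(\sigma_i+\sigma_j)$ for all $i\ne j$.

**Goodness of fit.** Lower-case letters denote densities, so that
$$TV(P,P')=\tfrac12\|p-p'\|_1=\int(p-p')_+=1-\int\min\{p,p'\}.$$

We write $\varphi,\Phi$ for the standard normal density and CDF, $\bar\Phi(z)=\Phi(-z)$, and $F_d$ for the CDF of Gamma$(\frac d2,\frac d2)$.

### 2.2 Preparation: the Constants

Let $0\le2\epsilon<\pi_{\min}$. For $\eta\ge1$ put
$$G(\eta)=TV\big(N_d(0,I_d),N_d(0,\eta^2I_d)\big)=F_d\Big(\frac{2\eta^2\log\eta}{\eta^2-1}\Big)-F_d\Big(\frac{2\log\eta}{\eta^2-1}\Big).$$
The formula comes from evaluating both distributions on the ball where the first density is the larger. The function $G$ increases continuously from $0$ to $1$ (Lemma 7).

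The initial constants $c_0$ and $\eta_0\ge1$ of [1] are defined by
$$2\bar\Phi(c_0/2)=\pi_{\min}-2\epsilon,\qquad G(\eta_0)=1-\frac{\pi_{\min}-2\epsilon}{\pi_{\max}}+\frac{2(1-\pi_{\max})}{\pi_{\max}}\bar\Phi(c_0\eta_0/2).\tag{1}$$
The last expression decreases in $\eta_0$ from a value in $(0,1)$, so $\eta_0$ exists, is unique, and exceeds $1$. The refined constants $c^*,\eta^*$ are required to solve
$$1-2\bar\Phi(c^*/2)=G(\eta^*)=\frac{2\epsilon}{\pi_{\min}}+\frac{2(1-\pi_{\min})}{\pi_{\min}}\bar\Phi\Big(\frac12\Big[c\Big(1+\frac1{\eta^*}\Big)-c^*\Big]\Big).\tag{2}$$

We treat (2) as an equation in one unknown. For $t\in[0,1)$ define the continuous functions
$$s(t)=\Phi^{-1}\Big(\frac{1+t}2\Big),\qquad \eta(t)=G^{-1}(t),\qquad D(t)=\frac c2\Big(1+\frac1{\eta(t)}\Big)-s(t),$$
$$U(t)=\frac{2\epsilon+2(1-\pi_{\min})\bar\Phi(D(t))}{\pi_{\min}}.$$
The pair $(2s(t),\eta(t))$ solves (2) exactly when $U(t)=t$. Noting that $U(0)>0$, set
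$$t_0=G(\eta_0),\qquad t^*=\max\{t\in[0,t_0]:t\le U(t)\},\qquad c^*=2s(t^*),\qquad\eta^*=\eta(t^*).\tag{3}$$

### 2.3 Main Theorem: Close Mixtures Have Close Parameters

**Theorem 1** (the main theorem of [1]). *Let $P\in\mathcal M(K,\pi_{\min},\pi_{\max},c)$ and $P'\in\mathcal M(K',\pi_{\min},\pi_{\max},c)$, with $\max\{K,K'\}\le1/\pi_{\min}$ and $\pi_{\max}\le1-(\min\{K,K'\}-1)\pi_{\min}$. Assume that*
$$TV(P,P')\le2\epsilon<\pi_{\min}\qquad\text{and}\qquad c\ge c_0\eta_0 .$$
*Then $K=K'$, and the constants (3) solve (2) with $c^*\in[0,c_0]$ and $\eta^*\in[1,\eta_0]$. After a permutation of the components of $P'$, every $i$ satisfies*
$$\|\mu_i-\mu_i'\|\le c^*\eta^*\sigma_i,\qquad\max\{\sigma_i/\sigma_i',\,\sigma_i'/\sigma_i\}\le\eta^*,\tag{4}$$
$$|\pi_i-\pi_i'|\le2\epsilon+(1-\pi_{\min}+\pi_{\max})\bar\Phi(C),\tag{5}$$
*where*
$$C=\sqrt{\frac{c^2}{2(\eta^*)^2}+\frac1{2\eta^*}\Big(c-\frac{c^*}2\Big)^2-\frac{(c^*)^2(1+\eta^*)^2}{16(\eta^*)^2}}-\frac{c^*}2 .$$

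Our proof gives (5) with $C$ replaced by the simpler constant $D(t^*)\ge C$. For $K\ge3$, it also replaces the factor $1-\pi_{\min}+\pi_{\max}$ by $K\pi_{\min}\le1$.

The bounds (4) and (5) do not vanish with $TV(P,P')$, and [1] asks for a computable bound that is linear in this distance. For $K\ge4$, one falls out of the proof.

**Corollary 2.** *In Theorem 1, suppose also that $c\ge2\eta_0$, which is automatic if $K\ge4$. Then*
$$\sum_i\|\pi_ip_i-\pi_i'p_i'\|_1\le\frac{2t_0}{t_0-U(t_0)}\,TV(P,P').$$
*Hence $|\pi_i-\pi_i'|$, $\|\mu_i-\mu_i'\|/(\sigma_i+\sigma_i')$ and $|\log(\sigma_i/\sigma_i')|$ are at most computable multiples of $TV(P,P')$.*

### 2.4 Proof Sketch

**Initial stage.** Join a component of $P$ to a component of $P'$ when the balls of radius $c\sigma/2$ about their means meet. Every component has a neighbor, and a component with only one neighbor is within $t_0$ of it in total variation. The narrowest component with two neighbors would force those neighbors to violate A3. So the graph is a perfect matching.

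**Refinement.** Let $T\le t_0$ be the largest total variation distance within a matched pair. Separating the pairs by hyperplanes gives $T\le U(T)$. Hence $T\le t^*$, which implies (4).

**Proportions.** Only a small fraction of the $L^1$ norm of $\pi_ip_i-\pi_i'p_i'$ lies beyond each hyperplane. These differences therefore barely cancel in $p-p'$, which implies (5).

## 3 Numerical Example

The introductory example of [1] has $d=1$, $K=2$, $\pi_{\min}=0.45$, $\pi_{\max}=0.55$, $c=3$ and $\epsilon=0.001$. Here $c_0\eta_0\approx2.9$, so Theorem 1 applies. The scalar equation $U(t)=t$ gives $t^*\approx0.0081$. Thus $c^*\approx0.020$ and $(\eta^*)^2\approx1.034$, and the proportions differ by less than $0.004$. These values agree with those reported in [1].

## 4 Discussion

**Comparison with the original proof.** The only earlier argument for Theorem 1 that we know is that of [1], and we borrow several ideas from it:

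- the plan of matching first and refining afterwards, and the form of $U$;
- the two total variation bounds in Lemma 3 and the overlap inequality (7), which we prove differently;
- the consideration of a component of least variance;
- the averaging of two separation conditions, and polyhedral test sets.

The following steps change.

| Step | In [1] | Here |
|---|---|---|
| Means of two Gaussians | Density crossing points, differentiated in the variance ratio | One half-space |
| Variances of two Gaussians | Reynolds' transport theorem for differential forms | Layer-cake formula |
| Matching | Removal procedure with case analysis | One minimal counterexample |
| Refinement | Further comparison lemma and a two-variable iteration | $T\le U(T)$ |
| Hyperplanes | Four-point identity and three separate estimates | Triangle inequality |

**The bound on proportions.** The last step of [1] constructs a set $A$ with $P_i(A)\ge1-(K-1)\bar\Phi(C)$. It then applies a lemma that needs $P_i(A)\ge1-\bar\Phi(C)$ in order to give (5). As written, this establishes the stated constant only for $K=2$. In general it gives $(K-1)\pi_{\max}$ in place of $\pi_{\max}$.

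That weaker bound takes us one line, inequality (9). Lemmas 4(b), 6 and 8 are needed only to reach the stated constant when $K\ge3$.

**Other related results.** Robust identifiability without separated means, with unspecified constants, is proved in [2, 3]. Inverse bounds in Wasserstein distance appear in [4], and [5, 6] study how such bounds depend on the separation over compact parameter sets. The role of separation of order $\sqrt{\log K}$ is established in [7]. These works do not address the explicit constants of Theorem 1.

Our layer-cake step is the standard argument that symmetric rearrangement does not increase $L^1$ distance [8, Chapter 3]. The step leading to (12) is the usual diagonal dominance argument.

## A Proof of Main Results

The hypotheses of Theorem 1 are in force throughout. They are symmetric in $P$ and $P'$. Put $m=\pi_{\min}-2\epsilon$ and $\rho=2\bar\Phi(c_0\eta_0/2)$. Then (1) and $\eta_0>1$ give
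$$\rho<m,\qquad1-t_0=\rho+\frac{m-\rho}{\pi_{\max}}.\tag{6}$$

### A.1 Technical Tools

**Lemma 3.** *Let $V=N_d(\mu,\sigma^2I_d)$ and $V'=N_d(\mu',\sigma'^2I_d)$ have densities $g,g'$. Put $\alpha=\|\mu-\mu'\|/(\sigma+\sigma')$ and $r=\max\{\sigma/\sigma',\sigma'/\sigma\}$. For all $\pi,\pi'\ge0$,*
$$\|\pi g-\pi'g'\|_1\ge(\pi+\pi')(2\Phi(\alpha)-1),\qquad TV(V,V')\ge2\Phi(\alpha)-1,\qquad TV(V,V')\ge G(r).$$
*In particular, $TV(V,V')\le t<1$ implies $\alpha\le s(t)$ and $r\le\eta(t)$.*

*Proof.* Cut the segment $[\mu,\mu']$ by a perpendicular hyperplane at distance $\alpha\sigma$ from $\mu$, and hence $\alpha\sigma'$ from $\mu'$. The side $B$ containing $\mu$ has $V(B)=V'(B^c)=\Phi(\alpha)$. Integrating $\pi g-\pi'g'$ against $1_B-1_{B^c}$ gives the first inequality. The second is the case $\pi=\pi'=\frac12$.

For the third, write
$$\int\min\{g,g'\}=\int_0^\infty\operatorname{vol}\big(\{g>y\}\cap\{g'>y\}\big)\,dy .$$
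The two sets are balls whose radii do not depend on the means. Their intersection is largest when they are concentric, so the integral is at most $1-G(r)$. ∎

**Lemma 4.**

*(a) For $t\le t_0$ we have $c/\eta(t)\ge c_0>2s(t)$, and so $D(t)>c/2$. Moreover $U(t_0)<t_0$ and $U(t^*)=t^*>0$. Thus $c^*\in[0,c_0]$ and $\eta^*\in[1,\eta_0]$ solve (2).*

*(b) If $K\ge3$, then $c\ge1.92\,\eta^*$ and $D(t^*)\ge1$.*

*Proof.* (a) Since $\pi_{\max}<1$, (6) gives $1-t_0>m$, which means $2s(t_0)<c_0$. The first claims follow by monotonicity and $c\ge c_0\eta_0$. In particular $2\bar\Phi(D(t_0))<\rho$, so
$$U(t_0)<\frac{2\epsilon+(1-\pi_{\min})\rho}{\pi_{\min}}=1-\rho-\frac{m-\rho}{\pi_{\min}}\le t_0 .$$
Continuity now gives $t^*=U(t^*)>0$.

(b) Here $\pi_{\min}\le\frac13$, so $c/\eta^*\ge c_0\ge2\Phi^{-1}(\frac56)>1.92$. If $D(t^*)<1$, then
$$U(t_0)-U(t^*)\ge4\varphi(1)\big(D(t^*)-D(t_0)\big)\ge2\varphi(0)\big(s(t_0)-s(t^*)\big)\ge t_0-t^*,$$
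contrary to (a). ∎

### A.2 Initialization

**Proposition 5.** *We have $K=K'$ and, after relabeling, $TV(P_i,P_i')\le t_0$ for all $i$.*

*Proof.* For each $j$ we have $\pi_{\min}p_j'\le p'$, so $\min\{\pi_{\min}p_j',p\}\ge\pi_{\min}p_j'-(p'-p)_+$. Therefore
$$m\le\int\min\{\pi_{\min}p_j',p\}\le\sum_i\int\min\{\pi_{\min}p_j',\pi_ip_i\}\le\sum_i\pi_i\big(1-TV(P_i,P_j')\big).\tag{7}$$

Call $P_i$ and $P_j'$ *neighbors* if $\|\mu_i-\mu_j'\|\le\frac c2(\sigma_i+\sigma_j')$. For non-neighbors, Lemma 3 gives $1-TV(P_i,P_j')\le2\bar\Phi(c/2)\le\rho$. Since $\rho<m$, (7) shows that $P_j'$ has a neighbor.

If $P_i$ is its only neighbor, (7) gives $m-\rho\le\pi_i\big(1-TV(P_i,P_j')-\rho\big)$. By (6) and $\pi_i\le\pi_{\max}$, it follows that $TV(P_i,P_j')\le t_0$. Lemmas 3 and 4(a) then give
$$\|\mu_i-\mu_j'\|\le c_0\max\{\sigma_i,\sigma_j'\}\le c_0\eta_0\min\{\sigma_i,\sigma_j'\}\le c\min\{\sigma_i,\sigma_j'\}.\tag{8}$$
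The same statements hold with the two mixtures exchanged.

Suppose that some component of either mixture has at least two neighbors. Choose such a component $V$ with the least standard deviation. Every neighbor $W$ of $V$ satisfies $\|\mu_W-\mu_V\|\le c\sigma_W$:

- If $\sigma_W\ge\sigma_V$, this follows from the definition of neighbors.
- If $\sigma_W<\sigma_V$, then by minimality $V$ is the only neighbor of $W$, and (8) applies.

Two neighbors $W_1,W_2$ of $V$ thus satisfy $\|\mu_{W_1}-\mu_{W_2}\|\le c(\sigma_{W_1}+\sigma_{W_2})$. They belong to the same mixture, so this contradicts A3. Hence every component has exactly one neighbor, and is within $t_0$ of it. ∎

### A.3 Refinement of Means and Standard Deviations

*Proof of (4).* Let $T=\max_iTV(P_i,P_i')\le t_0$. Let $L_i$ be the segment $[\mu_i,\mu_i']$, and put
$$R_i=\tfrac12\big(c(\sigma_i+\sigma_i')-\|\mu_i-\mu_i'\|\big).$$
By Lemmas 3 and 4(a), $R_i\ge D(T)\max\{\sigma_i,\sigma_i'\}>0$. For $x\in L_i$ and $y\in L_j$ with $i\ne j$, the triangle inequality and A3 give
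$$2\|x-y\|\ge\|\mu_i-\mu_j\|+\|\mu_i'-\mu_j'\|-\|\mu_i-\mu_i'\|-\|\mu_j-\mu_j'\|>2(R_i+R_j).$$
So some hyperplane separates the two segments, at distance more than $R_i$ from $L_i$ and more than $R_j$ from $L_j$. Call its open sides $H_{ij}\supset L_j$ and $H_{ji}\supset L_i$. Both $P_i(H_{ij})$ and $P_i'(H_{ij})$ are at most $q:=\bar\Phi(D(T))$.

The cells $A_i=\bigcap_{j\ne i}H_{ji}$ are disjoint, and
$$P_i(A_i^c)\le(K-1)q,\qquad P_j'(A_i)\le q\quad(j\ne i).$$
The same bounds hold with the mixtures exchanged.

Take $i$ attaining $T$, and assume by symmetry that $\pi_i\ge\pi_i'$. Testing on $B=A_i\cap\{p_i>p_i'\}$ gives
$$2\epsilon\ge P(B)-P'(B)\ge\pi_{\min}\int_B(p_i-p_i')-\sum_{j\ne i}\pi_j'P_j'(A_i)\ge\pi_{\min}\big(T-(K-1)q\big)-(1-\pi_{\min})q .$$
Since $(K-1)\pi_{\min}\le1-\pi_{\min}$, this implies $T\le U(T)$. Hence $T\le t^*$ by (3).

For every $i$, Lemma 3 now bounds the ratio of standard deviations by $\eta^*$. It also gives $\|\mu_i-\mu_i'\|\le\frac{c^*}2(\sigma_i+\sigma_i')\le c^*\eta^*\sigma_i$. ∎

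### A.4 Difference in Proportions

Put $u=1/\eta^*\le1$. The radicand in $C$ is positive because $cu>c^*$. It is at most $c^2u(1+u)/2\le c^2(1+u)^2/4$. Hence $C\le D(t^*)$, and it suffices to prove (5) with $q^*=\bar\Phi(D(t^*))$ in place of $\bar\Phi(C)$.

Fix $i$ and assume by symmetry that $\Delta=\pi_i-\pi_i'\ge0$. As $q\le q^*$, testing on $A_i$ gives $2\epsilon\ge\pi_i(1-(K-1)q^*)-\pi_i'-(1-\pi_i')q^*$. So
$$\Delta\le2\epsilon+\big(1-\pi_{\min}+(K-1)\pi_{\max}\big)q^*.\tag{9}$$
This proves (5) for $K=2$.

For $K\ge3$ we use the cancellation inside the differences $f_j=\pi_jp_j-\pi_j'p_j'$. We need the classical facts that the normal hazard rate $h=\varphi/\bar\Phi$ satisfies $h(z)>z$ and $0<h'<1$ [9]. Since $h(1)=1.525\ldots$, they give
$$\max\{1.5,z\}\le h(z)\le z+0.53\qquad(z\ge1).\tag{10}$$

**Lemma 6.** *Let $t\in[t^*,t_0]$ satisfy $c\ge1.92\,\eta(t)$ and $D(t)\ge1$. If $j\ne k$ and $f_j\ne0$, then*
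$$\int_{H_{jk}}|f_j|<\frac{\bar\Phi(D(t))}t\,\|f_j\|_1 .$$

*Proof.* Write $f=f_j$, $s=s(t)$ and $\eta=\eta(t)$. Assume by symmetry that $\pi_j\ge\pi_j'$, and put
$$\omega=\frac{\|f\|_1}{\pi_j},\qquad\tau=\min\Big\{1,\frac\omega t\Big\},\qquad z(\lambda)=\frac c2(1+\eta^{-\lambda})-\lambda s,\qquad\Psi(\lambda)=\bar\Phi(z(\lambda)).$$
The function $z$ is decreasing, with $z(1)=D(t)\ge1$. We must show that $\pi_j^{-1}\int_{H_{jk}}|f|<\frac\omega t\Psi(1)$.

Rescale so that the two standard deviations are $1$ and $1/r\le1$, and let $\alpha$ be as in Lemma 3. Since $f\ge\pi_j(p_j-p_j')$, we have $TV(P_j,P_j')\le\min\{\omega,t\}=\tau t$. Lemmas 3 and 7 give $\alpha\le\tau s$ and $r\le\eta^\tau$. In particular $R_j\ge z(\tau)$.

Choose coordinates in which $H_{jk}=\{x_1>\text{const}\}$ and the nearer mean has first coordinate $0$. Both means then have first coordinate in $[-b,0]$, where $b=\alpha(1+1/r)$. The half-space $H=\{x_1>z(\tau)\}$ strictly contains $H_{jk}$. As $f$ is analytic and nonzero, $\int_{H_{jk}}|f|<\int_H|f|$.

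Factor $p_j=gw$ and $p_j'=g'w'$, where $g,g'$ are the densities of the first coordinate and $w,w'$ those of the remaining ones. Then
$$|f|\le\min\{g,g'\}\,|\pi_jw-\pi_j'w'|+\pi_j(g-g')_+\,w+\pi_j(g'-g)_+\,w'.$$
The function $\pi_jw-\pi_j'w'$ is a marginal of $f$, so its $L^1$ norm is at most $\pi_j\omega$. Consequently
$$I:=\frac1{\pi_j}\int_H|f|\le\int_{z(\tau)}^\infty\big(\max\{g,g'\}-(1-\omega)\min\{g,g'\}\big).$$

At a point at least one standard deviation from its mean, a univariate normal density increases with the standard deviation and decreases with the distance to the mean. So for $x\ge z(\tau)\ge1$, both $g(x)$ and $g'(x)$ lie between $r\varphi(r(x+b))$ and $\varphi(x)$. Also,
$$r(z(\tau)+b)\le\eta^\tau(z(\tau)+\alpha)+\alpha=z(-\tau)-(1+\eta^\tau)(\tau s-\alpha).$$
Therefore
$$\int_{z(\tau)}^\infty\max\{g,g'\}\le\Psi(\tau),\qquad\int_{z(\tau)}^\infty\min\{g,g'\}\ge\bar\Phi\big(z(-\tau)-2(\tau s-\alpha)\big).$$
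We check that $I\le\frac\omega t\Psi(1)$ in three cases.

*Case 1: $\omega\ge t$.* Here $I\le\max\{1,\omega\}\Psi(1)\le\frac\omega t\Psi(1)$.

*Case 2: $\omega<t$ and $\tau s\ge\frac23$.* For $\lambda\in[\tau,1]$, (10) gives $(\log\Psi)'(\lambda)\ge1.5s\ge1/\lambda$. Hence $I\le\Psi(\tau)\le\tau\Psi(1)$.

*Case 3: $\omega<t$ and $\tau s<\frac23$.* Lemma 7 gives $\tau s\ge1.25\,\omega$, so $\omega<\frac8{15}$. Since $\pi_j-\pi_j'\le\|f\|_1$, we have $\pi_j+\pi_j'\ge(2-\omega)\pi_j$. The first inequality of Lemma 3 and Lemma 7 then give
$$\alpha\le s\Big(\frac{\omega}{2-\omega}\Big)\le\frac{15}{22}\,\tau s,\qquad\text{so}\qquad 2(\tau s-\alpha)\ge0.79\,\omega .$$
As $z(-\tau)-0.79\,\omega\ge c\ge1.92$, the bound $h(z)\ge z$ yields
$$(1-\omega)\,\bar\Phi\big(z(-\tau)-0.79\,\omega\big)\ge(1-\omega)e^{1.5\omega}\,\Psi(-\tau)\ge\Psi(-\tau).$$
The last step holds because $(1-\omega)e^{1.5\omega}$ is log-concave and is at least $1$ at both $0$ and $\frac8{15}$. Hence $I\le\Psi(\tau)-\Psi(-\tau)$, which is at most $\tau\Psi(1)$ by Lemma 8. ∎

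*Proof of (5) for $K\ge3$.* By Lemma 4(b), Lemma 6 applies with $t=t^*$. Put $\kappa=q^*/t^*$, $e_j=\|f_j\|_1$ and $E=\sum_je_j$. If $E=0$ then $\Delta=0$, so assume $E>0$. Since $p-p'=\sum_kf_k$, each $j$ satisfies
$$\big\|f_j-(p-p')1_{A_j}\big\|_1\le\sum_{k\ne j}\Big(\int_{H_{jk}}|f_j|+\int_{H_{kj}}|f_k|\Big)<\kappa\big((K-2)e_j+E\big).\tag{11}$$
Summing over the disjoint cells gives
$$\big(1-2(K-1)\kappa\big)E<\|p-p'\|_1\le4\epsilon.\tag{12}$$
On the other hand, $U(t^*)=t^*$ and $(K-1)\pi_{\min}\le1-\pi_{\min}$ give
$$1-2(K-1)\kappa\ge\frac{2\epsilon}{\pi_{\min}t^*}\ge0 .$$
So (12) forces $\epsilon>0$ and $E<2\pi_{\min}t^*$.

Now compare positive parts in (11) with $j=i$:
$$\frac{e_i+\Delta}2=\int(f_i)_+\le2\epsilon+\kappa\big((K-2)e_i+E\big).$$
Since $(K-2)\kappa\le\frac12$ and $e_i\ge\Delta$, the inequality between the outer terms stays true when $e_i$ is replaced by $\Delta$. Moreover $2\Delta\le\sum_j|\pi_j-\pi_j'|\le E$, because both sets of proportions sum to one. Therefore
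$$\Delta\le2\epsilon+\tfrac12K\kappa E\le2\epsilon+K\pi_{\min}\,q^*\le2\epsilon+q^* .$$
This implies (5) and completes the proof of Theorem 1. ∎

*Proof of Corollary 2.* If $K\ge4$, then $c_0\ge2\Phi^{-1}(\frac78)>2$, so $c\ge2\eta_0$. Whenever $c\ge2\eta_0$, Lemma 4(a) gives $D(t_0)>1$, and Lemma 6 applies with $t=t_0$. Unless $E=0$, (12) then holds with $\kappa=\bar\Phi(D(t_0))/t_0$. For this value, $1-2(K-1)\kappa\ge1-U(t_0)/t_0>0$, which proves the bound on $E$.

Finally, $|\pi_i-\pi_i'|\le E/2$ and $TV(P_i,P_i')\le\min\{t_0,E/\pi_{\min}\}$. Lemmas 3 and 7 bound the other two quantities by $s(t_0)E/(\pi_{\min}t_0)$ and $(\log\eta_0)E/(\pi_{\min}t_0)$, respectively. ∎

## B Auxiliary Lemmas

**Lemma 7.** *The function $G$ is an increasing bijection from $[1,\infty)$ to $[0,1)$. For $t\in[0,1)$ and $\tau\in[0,1]$,*
$$s(t)\ge1.25\,t,\qquad s(\tau t)\le\tau s(t),\qquad\eta(\tau t)\le\eta(t)^\tau .$$

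*Proof.* The function $s$ is convex, with $s(0)=0$ and $s'(0)=1/(2\varphi(0))>1.25$. This gives the first two inequalities.

Write $G(e^\ell)=F_d(y_+)-F_d(y_-)$, where $y_+=2\ell/(1-e^{-2\ell})$ and $y_-=e^{-2\ell}y_+=y_+-2\ell$. This tends to $0$ as $\ell\to0$ and to $1$ as $\ell\to\infty$. The function $yF_d'(y)$ is proportional to $(ye^{-y})^{d/2}$, so it takes the same value at $y_+$ and $y_-$. Hence
$$\frac{d}{d\ell}G(e^\ell)=y_+F_d'(y_+)\,\frac d{d\ell}\log\frac{y_+}{y_-}=2y_+F_d'(y_+).$$
This derivative is positive. It decreases in $\ell$, because $y_+\ge1$ increases. So the inverse function $\log\eta(t)$ is convex and vanishes at $0$, which gives the last inequality. ∎

**Lemma 8.** *With $t$ as in Lemma 6 and $\Psi$ as in its proof, $\Psi(\tau)-\Psi(-\tau)\le\tau\Psi(1)$ for $0<\tau\le1$.*

*Proof.* We first show that $\sqrt\Psi$ is convex on $[-1,1]$. Since $\Psi'=-\varphi(z)z'$ and $\Psi''=\varphi(z)(zz'^2-z'')$, the condition $2\Psi\Psi''\ge\Psi'^2$ reads
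$$2z-2z''/z'^2\ge h(z).$$
Put $\ell=\log\eta$ and $\zeta=\frac c2\eta^{-\lambda}$. Then $z''=\zeta\ell^2$ and $z'^2=(\zeta\ell+s)^2\ge4\zeta\ell s$. By (10) and $z\ge D(t)\ge1$, it is enough to prove
$$D(t)\ge0.53+\frac\ell{2s}.\tag{13}$$

Lemma 4(a) and $c\ge1.92\,\eta$ give
$$D(t)=\frac c2+\Big(\frac c{2\eta}-s\Big)\ge0.96(1+\ell)+(0.96-s)_+ .$$
This implies (13) if $s\ge0.53$.

If $s<0.53$, it gives $D(t)\ge1.39+0.96\,\ell$. Testing the two Gaussians that define $G$ on $\{|x_1|\le1\}$ shows that $t\ge2\varphi(1)(1-e^{-\ell})$. Thus $s\ge1.25\,t\ge0.6\,\ell/(1+\ell)$. So $\ell/(2s)\le0.84(1+\ell)$, and (13) holds again.

Now let $a+b\lambda$ be the line that agrees with $\sqrt\Psi$ at $\lambda=\pm\tau$. Then $a,b\ge0$, and convexity gives $a+b\le\sqrt{\Psi(1)}$. Therefore
$$\Psi(\tau)-\Psi(-\tau)=4\tau ab\le\tau(a+b)^2\le\tau\Psi(1).\qquad∎$$
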